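# Sharp Error Floors for Multi-Server FL with Overlapping Client Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedOC is a multi-server federated learning (FL) scheme in which clients covered by two edge servers (ESs) relay models between them. Its original convergence theorem treats three cells with a fixed client assignment and concludes that the loss tends to its minimum. We show that this conclusion fails, and we replace it with a theorem for every connected network, every cloud interval $\kappa\le\infty$, and every sequence of server choices. On a uniform chain of $L\ge3$ cells with $\kappa\ge2$, the worst-case limiting loss gap is, up to absolute constants,

$$\frac{\Delta^2}{\mu}\min\Big\{1,\ \frac1L+\theta+(\rho+\theta^2)\min\{\sqrt\kappa,L\}\Big\}^2 .$$

Here $\Delta$ bounds the gradients, $\mu$ is the Polyak–Łojasiewicz constant, and $\rho$ and $\theta$ measure the data held by relay and by normal overlapping clients. Bias therefore accumulates at first order in the relay data, but only at second order in the data of other switching clients. We also remove the floor with a relay rule that has the same traffic. With exact gradients, its error after $R$ rounds is $O(\min\{\kappa,L\}^2/R^2)$.

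## I. Introduction

Federated learning (FL) trains one model on data that remain with the clients [1]. Since a distant cloud server (CS) is slow to reach, multi-server designs move most aggregation to edge servers (ESs) [2]. Where the cells of two ESs intersect, overlapping clients (OCs) can carry information between them [3], [4].

FedOC, proposed by Ji *et al.* [5], gives OCs two roles. One relay OC (ROC) per overlap forwards aggregated models. In addition, each ROC and each normal OC (NOC) trains from whichever edge model arrives first. The CS aggregates once every $\kappa$ rounds. Theorem 1 of [5] states a loss gap of order $\kappa^2/R$ after $R$ rounds. It is restricted to three cells and finite $\kappa$, and it replaces the fastest selection rule with a fixed assignment.

Removing these restrictions meets two difficulties. First, neighborhood averaging changes the weights of the clients, and cloud aggregation does not undo this. The stated theorem therefore fails even in its own setting (Section VI). Second, when OCs switch servers, the mixing matrices have no common stationary distribution, so small weight errors may build up from round to round. We determine how far they can build up. Our contributions are as follows:

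- We prove a convergence bound for FedOC on every connected network, under arbitrary server choices, with stochastic gradients, and with or without a cloud. The main tool is a second-order perturbation estimate for time-varying averaging.
- We prove that the resulting error floor is tight on uniform chains, simultaneously in the number of cells, the cloud interval, and both overlap parameters. We also determine the floor for fixed assignments, which can be polynomially smaller.
- We show that relaying increments in place of averages gives convergence to the optimum under arbitrary server choices.

Section II reviews earlier work. Sections III and IV specify the system and the algorithms. Section V states the results, Section VI evaluates them on explicit examples, and Section VII concludes.

## II. Related Works

Hierarchical FL [2] assumes disjoint cells. FedMes [3] lets OCs average several edge models, and Qu *et al.* [4] analyze this architecture for non-convex losses. The hybrid scheme of [6] normalizes the weights of OCs so that they gain no extra influence.

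The closest work is the sequel [7] to FedOC, which studies multi-hop relaying on a chain of arbitrary length with OCs assigned to their nearest ES. Its bound contains the previous round's distance from a reference trajectory, as well as the norms of the current models. It therefore does not determine the long-run error. Our bounds contain no iterates and cover switching clients.

Decentralized SGD has been analyzed with changing topology and local steps [8], with periodic global averaging [9], and through the full spectrum of the mixing matrix [10]. These results need mixing that preserves a fixed average, which FedOC lacks. It is known that incorrect aggregation weights change the objective [11] and that biased gradients produce an error floor [12]. Our task is to find the size of the bias generated by the network. We track it with absolute probability sequences, a classical tool in consensus theory [13].

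Mitrophanov's perturbation bounds for Markov chains [14] scale as the size of the perturbation times the mixing time. Saloff-Coste and Zúñiga [15] study the stability of time-inhomogeneous chains, and Huang and Kumagai [16] show that time-dependent conductances can make a walk on $\mathbb Z$ ballistic. The moving pattern in our lower bound follows their idea. To our knowledge, the second-order upper bound and the matching law for FedOC are new. Our corrected relay rule adapts RelaySum [17].

## III. System Model

### A. Federated Learning Basics

Client $k$ has data volume $n^{(k)}$, weight $p_k=n^{(k)}/\sum_i n^{(i)}$, and loss $\ell_k$. The objective is $\ell=\sum_kp_k\ell_k$, with $\ell^*=\inf\ell>-\infty$. The effective number of clients is $K_{\rm eff}=1/\sum_kp_k^2$. Distributions are row vectors, and $\mathrm{TV}(q,p)=\frac12\|q-p\|_1$.

### B. Network Architecture

The $L\ge2$ cells form a connected graph whose edges are the overlaps. We write $j\sim l$ if $j=l$ or $j$ is adjacent to $l$. Each cell has local clients (LCs) of positive total volume. Each overlap has one ROC and a set of NOCs, whose volumes may be zero.

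Let $m_l$ be the LC volume of cell $l$ plus half the volume of its NOCs. The overlap parameters are

$$\theta=\max_l\frac{\text{NOC volume in cell }l}{2m_l},\qquad \rho=\max_l\frac{\text{ROC volume in cell }l}{m_l}.$$

Put $Z_l=\sum_{j\sim l}m_j$, and let $P(l,j)=m_j/Z_l$ for $j\sim l$ and $P(l,j)=0$ otherwise. This reference matrix is reversible with respect to $\pi_l\propto m_lZ_l$. Let $\gamma$ be one minus its second largest eigenvalue, and set

$$b=\mathrm{TV}\Big(\pi,\frac{m}{\sum_lm_l}\Big),\qquad \Gamma=\max_l\frac{Z_l}{m_l}.$$

Throughout, $c,C>0$ denote constants that depend only on $\Gamma$ and may change between occurrences.

The *uniform chain* is the path on $L\ge3$ cells with $m_l=1$, NOC volume $\theta$ in each overlap, and ROC volume $\rho/2$ in each overlap. It has $\Gamma=3$, so all constants are absolute. Also $\pi\propto(2,3,\dots,3,2)$, $b\asymp1/L$, and $\gamma\asymp1/L^2$.

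## IV. FedOC and a Corrected Algorithm

### A. Algorithm Description

A *selection* $s$ maps each client to an ES that covers it. A *schedule* is a sequence of selections $s_0,s_1,\dots$. Let $\mathcal S_l^s$ be the set of non-relay clients that select ES $l$. Its volume $m_l^s$ satisfies $|m_l^s-m_l|\le\theta m_l$.

All ESs start from $w_0$. In round $r$, client $k$ sets $w^{(k)}_{r,0}$ to the model of ES $s_r(k)$ and takes $E$ steps

$$w^{(k)}_{r,e+1}=w^{(k)}_{r,e}-\eta_r\,g^{(k)}_{r,e}.$$

Let $\mathcal A_l^s$ consist of $\bigcup_{j\sim l}\mathcal S_j^s$ and the ROCs of cell $l$. The aggregation stages (5)–(7) of [5] combine to give

$$w^{(f_l)}_{r+1}=\sum_kQ^{s_r}(l,k)\,w^{(k)}_{r,E},\qquad Q^s(l,k)=\frac{n^{(k)}\mathbf 1[k\in\mathcal A_l^s]}{\sum_{i\in\mathcal A_l^s}n^{(i)}}.\tag{1}$$

We use the same formula on general graphs. If $\kappa$ divides $r+1$, then $r$ is a *cloud round*, and the weights in (1) are replaced by $p_k$. There are no cloud rounds when $\kappa=\infty$.

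Let $Q_r$ be the matrix of weights used in round $r$. Write $s[q]$ for the image under $s$ of a distribution $q$ on clients. Applying $s$ to each row of $Q^s$ gives an $L\times L$ stochastic matrix $W^s$. In the same way, $s_r$ and $Q_r$ give $W_r$.

The *merging time* $\tau$ is the least positive integer such that, for every schedule and every $r$, any two rows of $W_{r+\tau-1}\cdots W_r$ are within total variation $1/2$. Clearly $\tau\le\kappa$. It is also finite when $\kappa=\infty$, because there are finitely many selections and every product of $L-1$ matrices $W^s$ is positive.

### B. Increment Relaying

Fix a spanning tree of diameter $D$, and treat ROCs outside the tree as NOCs. Client $k$ forms the increment $\delta_r^{(k)}=p_k(w^{(k)}_{r,E}-w^{(k)}_{r,0})$. ES $l$ sums the increments of $\mathcal S_l^{s_r}$ to obtain $U_r^l$. Let $\mathcal N(l)$ be its set of tree neighbors and $k(l,j)$ the ROC between $l$ and $j$. The relayed messages, initially zero, and the edge models are

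$$M_r^{l\to j}=U_r^l+\sum_{i\in\mathcal N(l)\setminus\{j\}}M_{r-1}^{i\to l}+\delta_r^{(k(l,j))},\qquad w^{(f_l)}_{r+1}=w^{(f_l)}_r+U_r^l+\sum_{i\in\mathcal N(l)}M_r^{i\to l}.\tag{2}$$

The ROC adds the last term of the message in transit. As in FedOC, each overlap carries one model-sized vector per direction per round.

In a cloud round, each ROC hands one of its ESs the sum of its increments since the last cloud round. Each ES adds these to the corresponding sum of its $U_r^l$ and uploads the result. The CS adds all uploads to its previous model and broadcasts the new one. Stored messages are then cleared.

## V. Theoretical Results

**Assumption 1.** Each $\ell_k$ is $\lambda$-smooth.

**Assumption 2.** Given the past, the vectors $g^{(k)}_{r,e}$ are independent across clients, have means $\nabla\ell_k(w^{(k)}_{r,e})$, and have variances at most $\sigma^2$. Along the run, $\mathbb E\|g^{(k)}_{r,e}\|^2\le\Delta^2$, where $\sigma\le\Delta$.

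**Assumption 3.** For some $0<\mu\le\lambda$ and all $w$, $\|\nabla\ell(w)\|^2\ge2\mu(\ell(w)-\ell^*)$.

The hypotheses of [5] imply Assumptions 1 and 2 with $\sigma=0$ and $\lambda$ the largest class-wise smoothness constant. Assumption 3 is additional and is used only to bound the loss gap.

The schedule is an arbitrary sequence that does not depend on the gradient noise. When $\sigma=0$ this is no restriction, so the choices may even depend on the current models.

We first bound the distortion caused by switching.

**Lemma 1.** *Let $s_1,s_2,\dots$ be any selections, let $\nu_0$ be a distribution on cells, and put $\nu_t=\nu_{t-1}W^{s_t}$. For every $T\ge1$,*

$$\Big(\frac1T\sum_{t<T}\mathrm{TV}(\nu_t,\pi)^2\Big)^{1/2}\le\mathrm{TV}(\nu_0,\pi)+C\Big[\theta+(\rho+\theta^2)\sqrt{\min\{T,1/\gamma\}}\Big].\tag{3}$$

*Moreover, if $(\rho+\theta^2)^2\le c\gamma$, then $\tau\le C\gamma^{-1}\log\big(2+1/(\gamma\min_l\pi_l)\big)$.*

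*Proof.* See Appendix A. ∎

Switching changes the entries of $W^s$ at first order in $\theta$, but in (3) only $\theta^2$ is amplified over time. Define

$$B=\min\Big\{1,\ b+\theta+(\rho+\theta^2)\sqrt{\min\{\kappa,1/\gamma\}}\Big\},$$

and let $B_{\rm fix}$ be the same expression with $\theta^2$ deleted.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every network, schedule, $\kappa\in\{1,2,\dots,\infty\}$, $R\ge1$, and ES $l$, FedOC satisfies the following.*

*(i) If $\eta_r=\alpha/E$ with $0<\alpha\le1/(2\lambda)$, then*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla\ell(w_r^{(f_l)})\|^2\le C\Big[\frac{\ell(w_0)-\ell^*}{\alpha R}+\frac{\alpha\lambda\sigma^2}{EK_{\rm eff}}+(\alpha\lambda\Delta\tau)^2+\Delta^2B^2\Big].$$

*(ii) If Assumption 3 also holds and $\eta_r=3/[E(\mu r+6\lambda\tau)]$, then*

$$\mathbb E\,\ell(w_R^{(f_l)})-\ell^*\le C\Big[\frac{\lambda\sigma^2}{\mu^2EK_{\rm eff}R}+\frac{\lambda^2\Delta^2\tau^2}{\mu^3R^2}+\frac{\Delta^2B^2}{\mu}\Big].\tag{4}$$

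*For a constant schedule, $B$ may be replaced by $B_{\rm fix}$. Any integer upper bound on $\tau$ may be used in place of $\tau$.*

*Proof.* See Appendix B. ∎

The first term of (4) comes from sampling and has linear speedup in $EK_{\rm eff}$. The second comes from disagreement among the models. On the uniform chain, Lemma 1 gives $\tau=O(\min\{\kappa,L^2\log L\})$ whenever $\rho+\theta^2\le c/L$. The third term is a floor, and the next theorem shows that it cannot be reduced.

**Theorem 2.** *Consider the uniform chain with any $L\ge3$, $\kappa\in\{2,3,\dots,\infty\}$, and $\theta,\rho\in[0,1/2]$. For all $\Delta,\mu>0$, there are a periodic schedule and scalar quadratic losses with the following property. Take $w_0=0$, any $E$, and any nonincreasing step sizes with $\eta_0\le1/\mu$, $\eta_r\to0$, and $\sum_r\eta_r=\infty$. Then Assumptions 1–3 hold with $\sigma=0$ and $\lambda=\mu$, and for every ES $l$,*

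$$\lim_{R\to\infty}\ell(w_R^{(f_l)})-\ell^*\ge\frac{c\Delta^2}{\mu}\min\Big\{1,\ \frac1L+\theta+(\rho+\theta^2)\min\{\sqrt\kappa,L\}\Big\}^2\asymp\frac{\Delta^2B^2}{\mu}.\tag{5}$$

*With $\theta^2$ deleted, and $B_{\rm fix}$ in place of $B$, the same holds for a constant schedule.*

*Proof.* See Appendix C. ∎

The step sizes of Theorem 1(ii) are covered, so the two floors match. In the schedules we construct, all OCs of an overlap make the same choice. Every orientation of a path is induced by some ordering of its vertices. These schedules therefore arise from the fastest selection rule under suitable ES broadcast times.

**Theorem 3.** *For increment relaying (2), both parts of Theorem 1 hold with $B=0$, with $\tau$ replaced by $\min\{\kappa,D\}$, and with an absolute constant $C$.*

*Proof.* See Appendix D. ∎

We claim sharpness for the floor on uniform chains. We do not claim that the decaying terms are optimal.

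## VI. Performance Evaluation

The evaluations in this section are analytic.

### A. Three Overlapping Cells

We give a counterexample to Theorem 1 of [5] within its own model. Take three LCs and two ROCs of equal volume, with each ROC fixed to its outer cell. Let $\kappa=2$, $E\ge2$, and $\eta_r=1/[r(E-1)]$ for $r\ge1$.

There are two classes. The middle LC holds class 1, and all other clients hold class 2. The model assigns class 1 the probability $S(w)=1/(1+e^{-w})$. With cross-entropy loss,

$$\ell_k'(w)=S(w)-\mathbf 1[k\text{ is the middle LC}].$$

The assumptions of [5] hold, and its bound tends to zero. The loss is strictly convex and coercive, with $S(w^*)=1/5$.

In a cloud round, the clients start from the three ESs in proportions $(2/5,1/5,2/5)$. The middle LC's update from the preceding round therefore enters the cloud model with weight

$$\frac45\cdot\frac13+\frac15\cdot\frac15=\frac{23}{75}=\frac15+\frac8{75}.$$

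If the cloud models converged to $w^*$, so would all local iterates. Each two-round cycle would then move the cloud model by $E\eta_r(8/75+o(1))$. These movements have a divergent sum, which is a contradiction. Hence the loss gap does not tend to zero.

The proof in [5] misses this accumulation because it assumes that FedOC and its reference trajectory agree at round $R-\kappa$.

### B. Impact of $\kappa$ and of Server Selection

Consider long uniform chains with small $\theta$ and $\rho$, and $\kappa\ge2$. By Theorems 1 and 2, the worst-case floor is $o(\Delta^2/\mu)$ exactly when

$$(\rho^2+\theta^4)\min\{\kappa,L^2\}\to0 .$$

For example, take $\kappa=\infty$, $\rho=0$, and $\theta=L^{-3/4}$. A bound of the form "perturbation times mixing time" is of order $\theta L^2$ and is vacuous. In units of $\Delta^2/\mu$, the true worst-case floor is $\Theta(L^{-1})$ under fastest selection and $\Theta(L^{-3/2})$ under fixed selection. It is zero under increment relaying.

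## VII. Conclusion

We proved a convergence theorem for FedOC that covers general networks, switching clients, and cloud-free operation, and we showed that its floor is sharp on uniform chains. The accumulated bias is of first order in the data of the relays and of second order in the data of the other OCs. Relaying increments removes the bias without additional traffic. Matching lower bounds on general graphs remain open.

## Appendix

Symbols introduced in a proof are local to that proof.

### A. Proof of Lemma 1

Put $\varepsilon=\rho+\theta^2$. We may assume that $\theta$ and $\rho$ are below a small constant $c_0$ depending on $\Gamma$. Indeed, since $\gamma\le2$, (3) is otherwise trivial, and the hypothesis of the second claim forces this smallness.

Inner products, norms, and means are taken in $L^2(\pi)$. Let

$$\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle=\tfrac12\sum_{l,j}\pi_lP(l,j)(\phi_j-\phi_l)^2 .$$

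For $F$ of mean zero, let $\|F\|_*=\sup\{\langle\phi,F\rangle:\mathcal E(\phi)\le1\}$. In an orthonormal eigenbasis of $P$ with eigenvalues $x_i$, we have $\|F\|_*^2=\sum_{x_i\ne1}F_i^2/(1-x_i)$.

Since $P(l,l)\ge1/\Gamma$, every eigenvalue $x$ is at least $-1+2/\Gamma$. Hence

$$1-x\le\Gamma(1-|x|).\tag{6}$$

**Step 1: One selection.** Let $a_j=m_j^s/m_j-1$ and $f=a+Pa$, so that $|a_j|\le\theta$ and $|f_j|\le2\theta$. For $j\sim l$, the clients of $\mathcal A_l^s$ that select $j$ have volume $m_j(1+a_j+O(\rho))$. The whole set has volume $Z_l(1+(Pa)_l+O(\rho))$. Dividing gives

$$W^s(l,j)=P(l,j)\big[1-f_l+(a_l+a_j)+e_{lj}\big],\qquad|e_{lj}|\le C\varepsilon .$$

Densities with respect to $\pi$ evolve by the adjoint of $W^s$, which we write as $P+G$. Both $W^s$ and $P$ have row sums one. Thus $Gh$ has mean zero, and

$$\langle\phi,Gh\rangle=\sum_{l,j}\pi_lP(l,j)\big[-f_l+(a_l+a_j)+e_{lj}\big]h_l(\phi_j-\phi_l).$$

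The part containing $-f_l$ equals $\langle\phi,(I-P)(fh)\rangle$. By reversibility, the part containing $a_l+a_j$ equals

$$-\tfrac12\sum_{l,j}\pi_lP(l,j)(a_l+a_j)(h_j-h_l)(\phi_j-\phi_l).$$

The Cauchy–Schwarz inequality now gives

$$\|Gh\|_*\le C(\theta+\rho)\|h\|,\qquad\|Gh-(I-P)(fh)\|_*\le2\theta\sqrt{\mathcal E(h)}+C\varepsilon\|h\|.\tag{7}$$

**Step 2: Separating the first-order part.** Let $h_{t+1}=(P+G_t)h_t$, where $G_t$ and $f_t$ correspond to $s_{t+1}$. Define $z_0=0$, $v_0=h_0$, and

$$z_{t+1}=Pz_t+(I-P)(f_tv_t),\qquad v_{t+1}=Pv_t+F_t,$$

$$F_t=G_tv_t-(I-P)(f_tv_t)+G_tz_t .$$

By induction, $h_t=v_t+z_t$.

In the eigendirection with eigenvalue $x$, the sequence $z_t$ is a delayed convolution of $f_tv_t$ with the kernel $(1-x)x^t$. By (6), this kernel has $\ell^1$ norm at most $\Gamma$. Young's convolution inequality gives, for every $T$,

$$\sum_{t<T}\|z_t\|^2\le4\Gamma^2\theta^2\sum_{t<T}\|v_t\|^2.\tag{8}$$

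Write $v_t=M+u_t$, where $M$ is the mean of $h_0$ and $u_t$ has mean zero. Apply the inequality $(xu+F)^2\le|x|u^2+F^2/(1-|x|)$ in each nonconstant eigendirection. With (6), this yields

$$\|u_{t+1}\|^2\le\|u_t\|^2-\mathcal E(u_t)/\Gamma+\Gamma\|F_t\|_*^2 .$$

By (7),

$$\|F_t\|_*^2\le12\theta^2\mathcal E(u_t)+C\varepsilon^2\|v_t\|^2+C(\theta+\rho)^2\|z_t\|^2 .$$

Sum over $t$, and use (8), $\theta(\theta+\rho)\le\varepsilon$, and $24\Gamma^2\theta^2\le1$. For every $T$,

$$\|u_T\|^2+\frac1{2\Gamma}\sum_{t<T}\mathcal E(u_t)\le\|u_0\|^2+C\varepsilon^2\sum_{t<T}\big(M^2+\|u_t\|^2\big).\tag{9}$$

If $\varepsilon^2\le c_0\gamma$, the inequality $\mathcal E(u_t)\ge\gamma\|u_t\|^2$ lets us absorb the last term. Then

$$\sum_{t<T}\|u_t\|^2\le\frac C\gamma\big(\|u_0\|^2+\varepsilon^2M^2T\big).\tag{10}$$

**Step 3: Proof of (3).** We may assume $\varepsilon^2\min\{T,1/\gamma\}\le c_0$, since otherwise (3) is trivial. First take $h_0=1$, so that $M=1$ and $u_0=0$.

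If $T\le1/\gamma$, induction in (9) gives $\|u_t\|^2\le(1+C\varepsilon^2)^t-1\le C\varepsilon^2T$ for $t\le T$. If $T>1/\gamma$, then (10) applies. In both cases,

$$\frac1T\sum_{t<T}\|u_t\|^2\le C\varepsilon^2\min\{T,1/\gamma\}\le C .$$

By (8), the average of $\|z_t\|^2$ is at most $C\theta^2$. Since $\mathrm{TV}(\pi h_t,\pi)\le\frac12\|u_t+z_t\|$, this proves (3) for $\nu_0=\pi$. The general case follows because stochastic matrices do not increase total variation.

**Step 4: Merging.** Suppose $\varepsilon^2\le c_0\gamma$ and $M=0$. Applying (8) and (10) with any starting time $t$ gives

$$\Sigma_t:=\sum_{i\ge t}\|h_i\|^2\le A\|h_t\|^2,\qquad A=C/\gamma\ge2 .$$

Thus $\Sigma_{t+1}\le(1-1/A)\Sigma_t$, and so $\|h_t\|^2\le Ae^{-t/A}\|h_0\|^2$.

The density of a difference of two point masses has $\|h_0\|^2\le2/\min_l\pi_l$. Hence $\|h_t\|\le1$ once $t\ge A\log(2A/\min_l\pi_l)$, and the corresponding rows are within total variation $1/2$. A product that contains a cloud round has identical rows. This proves the bound on $\tau$. ∎

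### B. Proof of Theorem 1

**Step 1: Effective client weights.** Set $\nu_R=\pi$, and define backward in time

$$q_r=\nu_{r+1}Q_r,\qquad\nu_r=\nu_{r+1}W_r=s_r[q_r],\qquad\beta_r=\mathrm{TV}(q_r,p).$$

We claim that

$$\sum_{r<R}\beta_r^2\le CB^2R.\tag{11}$$

This is trivial if $\theta>1/4$, so assume otherwise. Within each $\mathcal S_l^{s_r}$, the weights $q_r$ are proportional to $p$. The ROCs have total weight at most $2\rho$ under $q_r$ and at most $\rho$ under $p$. Therefore

$$\beta_r\le\mathrm{TV}(\nu_r,s_r[p])+3\rho .$$

Also, $\mathrm{TV}(s[p],\pi)\le b+C(\theta+\rho)$ for every $s$. It remains to bound the mean square of $\mathrm{TV}(\nu_r,\pi)$.

At a cloud round, $\nu_r=s_r[p]$. Apply Lemma 1 with $T=\kappa$ to each complete cycle, reading backward from its cloud round. If $T'\ge1$ rounds remain at the end, apply it from $\nu_R=\pi$ with $T=T'+1\le\min\{\kappa,2T'\}$. Summing these bounds and using $\beta_r\le1$ proves (11).

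For a constant schedule, regard the NOCs as LCs of their chosen cells. The new network has overlap parameter $\theta'=0$, and its volumes $m_l'$ are within a factor $1\pm\theta$ of $m_l$. Thus $\rho'\le2\rho$, $\Gamma'\le2\Gamma$, and $b'\le b+C\theta$. Dirichlet forms and variances change by bounded factors, so $\gamma'\ge c\gamma$. This gives (11) with $B_{\rm fix}$.

**Step 2: Disagreement.** Put $\alpha_r=E\eta_r$, $\bar g_r^{(k)}=E^{-1}\sum_eg^{(k)}_{r,e}$, and $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. The stacked edge models satisfy

$$X_{r+1}=W_rX_r-\alpha_rQ_r\bar g_r .$$

The largest total variation distance between two rows is submultiplicative under products of stochastic matrices. Unrolling the recursion from the common initial model therefore gives

$$\|w_r^{(f_l)}-w_r^{(f_j)}\|_{\rm rms}\le2\Delta\sum_{t<r}\alpha_t\,2^{-\lfloor(r-1-t)/\tau\rfloor}.\tag{12}$$

Both step size rules satisfy $\alpha_r\le1/(2\lambda)$ and $\alpha_t\le\alpha_r(1+(r-t)/\tau)$ for $t\le r$. So (12) is at most $2\Delta\tau\alpha_r\sum_{i\ge0}(i+2)2^{-i}=12\Delta\tau\alpha_r$.

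Let $\bar w_r=\nu_rX_r$. Local training moves a model by at most $\Delta\alpha_r$ in this norm. Hence

$$\|w_r^{(f_l)}-\bar w_r\|_{\rm rms}\le13\Delta\tau\alpha_r,\qquad\|w^{(k)}_{r,e}-\bar w_r\|_{\rm rms}\le13\Delta\tau\alpha_r.\tag{13}$$

**Step 3: Descent.** By construction,

$$\bar w_{r+1}=\bar w_r-\alpha_r\sum_kq_r(k)\bar g_r^{(k)}=\bar w_r-\alpha_r\big(\nabla\ell(\bar w_r)+y_r+\xi_r\big),$$

where

$$\xi_r=\frac1E\sum_{k,e}q_r(k)\big(g^{(k)}_{r,e}-\nabla\ell_k(w^{(k)}_{r,e})\big),$$

$$y_r=\frac1E\sum_{k,e}\Big[(q_r(k)-p_k)\nabla\ell_k(w^{(k)}_{r,e})+p_k\big(\nabla\ell_k(w^{(k)}_{r,e})-\nabla\ell_k(\bar w_r)\big)\Big].$$

By (13), $\|y_r\|_{\rm rms}\le2\Delta\beta_r+13\lambda\Delta\tau\alpha_r$. The weights $q_r$ are deterministic. Thus $\xi_r$ has mean zero given the history before round $r$, and

$$\mathbb E\|\xi_r\|^2\le\frac{\sigma^2}E\|q_r\|_2^2\le2V+8\Delta^2\beta_r^2,\qquad V:=\frac{\sigma^2}{EK_{\rm eff}}.$$

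Let $F_r=\mathbb E\,\ell(\bar w_r)-\ell^*$ and $J_r=\nabla\ell(\bar w_r)$. Smoothness and $\lambda\alpha_r\le1/2$ give

$$\begin{aligned}F_{r+1}&\le F_r-\alpha_r\mathbb E\langle J_r,J_r+y_r\rangle+\frac{\alpha_r}2\mathbb E\|J_r+y_r\|^2+\lambda\alpha_r^2\,\mathbb E\|\xi_r\|^2\\&\le F_r-\frac{\alpha_r}2\mathbb E\|J_r\|^2+C\alpha_r\big[\lambda\alpha_rV+(\lambda\Delta\tau\alpha_r)^2+\Delta^2\beta_r^2\big].\end{aligned}\tag{14}$$

For (i), sum (14), apply (11), and use (13) to pass from $\bar w_r$ to $w_r^{(f_l)}$.

For (ii), put $r_0=6\lambda\tau/\mu\ge6$, so that $\mu\alpha_r=3/(r+r_0)$. By Assumption 3, the first two terms in the last line of (14) are at most $(1-\mu\alpha_r)F_r$. The weights

$$\omega_r=(r+r_0)(r+r_0-1)(r+r_0-2)$$

satisfy $\omega_r(1-\mu\alpha_r)=\omega_{r-1}$. Multiply (14) by $\omega_r$, sum, and use (11) together with $\omega_{R-1}\ge c(R+r_0)^3$. We obtain

$$F_R\le C\Big[\frac{r_0^3F_0}{(R+r_0)^3}+\frac{\lambda V}{\mu^2R}+\frac{\lambda^2\Delta^2\tau^2}{\mu^3R^2}+\frac{\Delta^2B^2}\mu\Big].$$

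Since $F_0\le\|\nabla\ell(w_0)\|^2/(2\mu)\le\Delta^2/(2\mu)$, the third term absorbs the first. Finally, smoothness and $\|\nabla\ell\|^2\le2\lambda(\ell-\ell^*)$ imply

$$\ell(w)-\ell^*\le2\big(\ell(\bar w_R)-\ell^*\big)+\lambda\|w-\bar w_R\|^2 .$$

Taking $w=w_R^{(f_l)}$ and using (13) proves (4). ∎

### C. Proof of Theorem 2

**Step 1: Reduction to average weights.** We index selections backward in time by $t$. Given $s_0,s_1,\dots$ with period one or three, define

$$q_0=p,\qquad\nu_t=s_t[q_t],\qquad q_{t+1}=\nu_tQ^{s_{t+1}} .$$

Then $\nu_{t+1}=\nu_tW^{s_{t+1}}$. Let $\bar q$ and $\bar\nu$ be the averages over $0\le t<T$.

If $\kappa<\infty$, take $T=\kappa$ and use the selections $s_{\kappa-1},\dots,s_0$ in every cycle.

If $\kappa=\infty$, use the periodic sequence in reverse order. The product of its matrices over one period is primitive, so $(\nu_t,q_t)$ approaches a periodic orbit. In this case we let $T\to\infty$ in the estimates below, and $\bar q$ tends to the average over that orbit.

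In both cases we obtain, in forward time $r$, periodic sequences with $\tilde\nu_r=\tilde\nu_{r+1}W_r$ and $\tilde q_r=\tilde\nu_{r+1}Q_r$. The average of $\tilde q_r$ over a period is $\bar q$.

Let $J=\{k:\bar q_k>p_k\}$, $x_k=(\Delta/\mu)\mathbf 1[k\in J]$, and $\ell_k(w)=\frac\mu2(w-x_k)^2$. All iterates stay in $[0,\Delta/\mu]$, so Assumptions 1–3 hold. Put $\beta_r=1-(1-\mu\eta_r)^E$. Then $\bar w_r=\sum_l\tilde\nu_r(l)w_r^{(f_l)}$ satisfies

$$\bar w_{r+1}=(1-\beta_r)\bar w_r+\beta_r\,\tilde q_rx .$$

Write $(\tilde q_r-\bar q)x=U_{r+1}-U_r$ with $U_r$ periodic. The sequence $z_r=\bar w_r-\bar qx-\beta_rU_r$ satisfies

$$z_{r+1}=(1-\beta_r)z_r-\beta_r^2U_r+(\beta_r-\beta_{r+1})U_{r+1}.$$

The second term is $o(\beta_r)$, the third is absolutely summable, and $\sum_r\beta_r=\infty$. Hence $z_r\to0$. By (12), which holds for arbitrary step sizes, every edge model converges to $\bar qx$. The minimizer is $px$, so

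$$\lim_{R\to\infty}\ell(w_R^{(f_l)})-\ell^*=\frac{\Delta^2}{2\mu}\,\mathrm{TV}(\bar q,p)^2.\tag{15}$$

**Step 2: A constant schedule.** Let every OC select its even-numbered ES, and write $W=W^s$. We show that for every $T\ge2$,

$$\mathrm{TV}(\bar q,p)\ge\mathrm{TV}(\bar\nu,\nu_0)\ge c\,(1/L+\theta+\rho).\tag{16}$$

The first inequality holds because $\bar\nu=s[\bar q]$ and $\nu_0=s[p]$.

Let $V_l$ be the volume of $\mathcal A_l^s$, and put $m'_l=m_l^s+\frac\rho2\mathbf 1[l\text{ even}]$. For adjacent cells, $W(l,j)=m'_j/V_l$. So $W$ is reversible with respect to $\hat\pi_l\propto m'_lV_l$. We have $\hat\pi_l\asymp1/L$ and $h:=\nu_0/\hat\pi\asymp1$. In particular,

$$\nu_t(l)=\hat\pi_l(W^th)_l\le C/L.\tag{17}$$

Now $V_1=2+(\theta+\rho)/2$ and $V_2\ge V_1+1-\theta+\rho/2$. Since $\theta,\rho\le1/2$,

$$\frac{h_2}{h_1}=\frac{1+\theta+\rho}{1+\theta+\rho/2}\cdot\frac{V_1}{V_2}\le\frac65\cdot\frac9{11}<1 .$$

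The diagonal entries of $W$ are at least $1/8$, so each eigenvalue $x$ is at least $-3/4$. Hence $1-x^t\ge1-|x|\ge(1-x)/7$ for $t\ge1$, and

$$(\nu_0-\nu_t)h=\langle h,(I-W^t)h\rangle_{\hat\pi}\ge\tfrac17\hat\pi_1W(1,2)(h_1-h_2)^2\ge c/L .$$

Averaging over $t<T$ gives $\mathrm{TV}(\bar\nu,\nu_0)\ge c/L$.

Next let $y_t$ be the mass that $\nu_t$ gives to odd cells, and put $u=3+\rho$. Away from the two outermost cells at each end, the probability of landing in an odd cell is $2(1-\theta)/(u-\theta)$ from an even cell and $(1-\theta)/(u+\theta)$ from an odd cell. By (17),

$$y_{t+1}=F(y_t)+O(1/L),\qquad F(y)=(1-y)\frac{2(1-\theta)}{u-\theta}+y\,\frac{1-\theta}{u+\theta}.$$

Moreover, $y_0=y^\circ+O(1/L)$, where $y^\circ=(1-\theta)/(2+\rho)\ge1/5$. Direct calculation gives

$$F(y^\circ)-y^\circ=y^\circ\,\frac{u(\theta+\rho)+\theta(1+4\theta+2\rho)}{u^2-\theta^2}\ge\frac{\theta+\rho}{20}.$$

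The slope of $F$ is $a=-(1-\theta)(u+3\theta)/(u^2-\theta^2)\in[-1/3,0]$. Thus, uniformly in $t\ge1$,

$$y_t-y_0=\frac{1-a^t}{1-a}\big(F(y^\circ)-y^\circ\big)+O(1/L)\ge\frac{\theta+\rho}{30}-\frac CL .$$

So $\mathrm{TV}(\bar\nu,\nu_0)\ge(\theta+\rho)/60-C/L$. Together with the bound $c/L$, this proves (16).

**Step 3: Schedules with a drift.** Put $H=\min\{\sqrt\kappa,L\}$. If $H<10$, then (15) and (16) already prove the theorem. Assume $H\ge10$, and note that we may take $T\ge H^2$.

In the rest of this proof, $\pi$ denotes the circle constant. Set

$$\omega=\frac\pi L\Big\lceil\frac{2L}H\Big\rceil\in\Big[\frac{2\pi}H,\frac{3\pi}H\Big],\qquad\phi(x)=\cos\big(\omega(x-\tfrac12)\big),\qquad\psi(l)=\frac{|\phi'(l)|}\omega .$$

Since $\omega L$ is a multiple of $\pi$ and $0<\omega<1$,

$$\sum_{l=1}^L\phi(l)=0,\qquad\sum_{l=1}^L\psi(l)\ge\sum_{l=1}^L\psi(l)^2=\frac L2 .$$

The average of $\phi$ over $l-1,l,l+1$ equals $(1-g)\phi(l)$, where $g=\frac23(1-\cos\omega)\in[\omega^2/4,\omega^2/3]$. In particular, $gT\ge8$.

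We construct selections, a speed $v$, and functions $\Phi_t$ with $|\Phi_t-\phi|\le C\theta$ such that

$$(W^{s_{t+1}}\Phi_{t+1})(l)\ge(1-g)\Phi_t(l)+v\omega\psi(l)-C\omega^2\big(\theta+\rho+\mathbf 1[l\in\{1,L\}]\big).\tag{18}$$

Let $d_l\in\{\pm1\}$ be the sign of $\phi'(l)$, with $+1$ at a zero. Call $l$ *regular* if $\phi'$ has no zero in $[l-3,l+3]$. Since $\phi'$ vanishes at $\frac12$ and $L+\frac12$, a regular cell satisfies $4\le l\le L-3$. It also satisfies $d_i=d_l$ for $|i-l|\le3$.

For $1<l<L$ and any selection, the three nonzero entries in row $l$ are $1/3+O(\theta+\rho)$. Taylor's formula gives

$$(W^s\phi)(l)=(1-g)\phi(l)+\phi'(l)\sum_jW^s(l,j)(j-l)+O\big((\theta+\rho)\omega^2\big).\tag{19}$$

*(a) Relay drift.* In every round, let all OCs between $i$ and $i+1$ select $i+1$ if $d_i=1$, and $i$ otherwise. At a regular cell, the three nearby volumes $m_j^s$ equal one. The weights of $l+d_l$ and $l-d_l$ are then $(1+\rho/2)/(3+\rho)$ and $1/(3+\rho)$. By (19), inequality (18) holds at regular cells with

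$$\Phi_t=\phi,\qquad v=\frac{\rho}{6+2\rho}.$$

*(b) Switching drift.* Suppose $\theta^2>A\rho$, where $A$ is a large absolute constant. In $s_{t+1}$, for $t\ge-1$, let all OCs between $i$ and $i+1$ select $i$ exactly when $i-d_it\equiv1\pmod3$.

On the residues $0,1,2$ modulo three, define $\zeta=(0,1,-1)$ and $\hat\zeta=(2,-1,-1)$. Thus $\hat\zeta(i)=\zeta(i+1)-\zeta(i-1)$. Put

$$\chi_t(l)=\tfrac\theta3\,\hat\zeta(l-d_lt),\qquad\Phi_t(l)=\phi(l)+\phi'(l)\chi_t(l).$$

Let $l$ be regular, and write $d=d_l$ and $W=W^{s_{t+1}}$. For $|j-l|\le1$ we have $m_j^{s_{t+1}}=1+\theta\zeta(j-dt)$. These three volumes sum to three, so

$$W(l,j)=\tfrac13\big(1+\theta\zeta(j-dt)\big)+O(\rho).$$

Consequently,

$$\sum_jW(l,j)(j-l)=\chi_t(l)+O(\rho),$$

$$\sum_jW(l,j)\chi_{t+1}(j)=\frac{\theta^2}9\sum_{i\bmod3}\zeta(i)\hat\zeta(i-d)+O(\rho)=\frac{d\theta^2}3+O(\rho).$$

Combining these with (19) and $\phi'(j)=\phi'(l)+O(\omega^2)$ gives

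$$(W\Phi_{t+1})(l)=(1-g)\Phi_t(l)+|\phi'(l)|\Big(\frac{\theta^2}3+O(\rho)\Big)+O\big((\theta+\rho)\omega^2\big).$$

For large $A$, this proves (18) at regular cells with $v=\theta^2/4$.

It remains to treat irregular cells in both constructions. There $|\phi'|\le4\omega^2$ on $[l-1,l+1]$. The terms $\Phi_t-\phi$, $\Phi_{t+1}-\phi$, and $v\omega\psi$ are therefore $O((\theta+\rho)\omega^2)$. For $1<l<L$, so is the middle term of (19). For $l\in\{1,L\}$, we have directly $(W^s\phi)(l)-(1-g)\phi(l)=O(\omega^2)$. Hence (18) holds at every cell.

**Step 4: From drift to bias.** Let $\delta$ be the total variation distance between $\bar\nu$ and the uniform distribution. Put $Y_t=\nu_t\Phi_t$. By (18),

$$Y_{t+1}\ge(1-g)Y_t+v\omega\,\nu_t\psi-C\omega^2\big(\theta+\rho+\nu_t(\{1,L\})\big).$$

Unroll this recursion and sum over $t<T$. The input at time $i<T$ receives the coefficient $[1-(1-g)^{T-1-i}]/g$. Since $0\le\psi\le1$ and $\omega^2\le4g$,

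$$\frac1T\sum_{t<T}Y_t\ge-|Y_0|+\frac{v\omega}g\Big(\bar\nu\psi-\frac1{gT}\Big)-C\big(\theta+\rho+\bar\nu(\{1,L\})\big).$$

The left side is at most $2\delta+C\theta$. The distribution $\nu_0=s_0[p]$ is within $C(\theta+\rho)$ of uniform, so $|Y_0|\le C(\theta+\rho)$. We also have

$$\bar\nu(\{1,L\})\le\delta+\frac2L,\qquad\bar\nu\psi\ge\frac12-\delta,\qquad\frac\omega g\ge\frac H\pi .$$

If $\delta\le1/4$, then $\bar\nu\psi-1/(gT)\ge1/8$. Thus, whatever the value of $\delta$,

$$\min\{1,vH\}\le C\,(\delta+\theta+\rho+1/L).$$

The OCs carry weight $O(\theta+\rho)$ under every $q_t$, and $s_t$ agrees with $s_0$ on all other clients. Hence $\bar\nu$ is within $C(\theta+\rho)$ of $s_0[\bar q]$, which gives $\delta\le\mathrm{TV}(\bar q,p)+C(\theta+\rho)$. Therefore

$$\min\{1,vH\}\le C\big(\mathrm{TV}(\bar q,p)+\theta+\rho+1/L\big).\tag{20}$$

Use construction (b) if $\theta^2>A\rho$, and (a) otherwise. Then $v\ge c(\rho+\theta^2)$. By (16) and (20), either this schedule or the schedule of Step 2 satisfies

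$$\mathrm{TV}(\bar q,p)\ge c\min\{1,\ 1/L+\theta+(\rho+\theta^2)H\}.$$

Now (15) gives (5). Construction (a) is constant and is valid for all $\theta$ and $\rho$, with $v\ge\rho/7$. Using only (a) and Step 2 proves the claim for constant schedules. ∎

### D. Proof of Theorem 3

Put $\tau=\min\{\kappa,D\}$ and $\bar w_r=w_0+\sum_{t<r}\sum_k\delta_t^{(k)}$.

In (2), an increment travels outward along the tree and never returns along the edge on which it arrived. It is therefore added once to each edge model. An increment from round $t$ is present in all edge models by the start of round $t+D$, and a cloud round delivers all outstanding increments.

Thus $\bar w_r-w_r^{(f_l)}$ is a sum of distinct increments from rounds $t$ with $r-\tau<t<r$. With $\alpha_t=E\eta_t$, we have $\|\delta_t^{(k)}\|_{\rm rms}\le p_k\Delta\alpha_t$, and $\alpha_t\le2\alpha_r$ for these rounds. Hence

$$\|w_r^{(f_l)}-\bar w_r\|_{\rm rms}\le2\Delta\tau\alpha_r ,$$

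so (13) holds. Moreover, $\bar w_{r+1}=\bar w_r-\alpha_r\sum_kp_k\bar g_r^{(k)}$. Step 3 of Appendix B now applies with $q_r=p$ and $\beta_r=0$. ∎
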